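# Learning from a Learning User on Any Catalog

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender that sees only which of two items a user picks must cope with a user who is still learning her own taste. The known guarantee for this problem needs a catalog that densely fills a curved convex body and a user who follows an index rule. We remove both requirements and determine the minimax regret. For arbitrary catalogs in $\mathbb R^d$ it is
$$\tilde\Theta\Big(\min\big\{T,\ d+(cdT)^{2/(3-2\gamma)}\big\}\Big),$$
where $(c,\gamma)$ measures how slowly the user learns. This rate holds for the rational users of Yao et al. (2022), and also for users who are only assumed to have regret $ct^{1/2+\gamma}$. One algorithm attains it for both. It rests on a theorem that assumes nothing about the answers: on any catalog, $\tilde O(d)$ comparisons find an item whose suboptimality is at most $\epsilon$ plus a logarithmic factor times the Euclidean norm of the user's mistakes.

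## 1 Introduction

A recommender system learns what a user likes from the choices she makes. In a large catalog those choices are unreliable, because she has tried few of the items. Her mistakes depend on what she was shown before, so the system cannot treat them as independent noise.

Yao, Li, Nekipelov, Wang and Xu (2022) formalized this situation. The system offers two items per round and sees which one is taken, while the user learns a linear utility at a speed governed by $\gamma\in[0,\frac12)$. Their algorithm RAES has regret $\tilde O(cd^2T^{1/2+\gamma})$. They proved a lower bound of $\Omega(d\sqrt T)$ and asked for the best possible regret at each $\gamma$.

RAES is an ellipsoid method. It must be able to offer a pair whose difference points in any direction it chooses, so the catalog has to be dense and contain a ball. Its analysis also needs a curved boundary. A list of films or the set of paths in a graph has none of these properties. On such a catalog there may be no useful cut, and even the full true ranking may not determine the utility vector. A real user also need not maintain a confidence ellipsoid. We therefore ask what a system can achieve on an *arbitrary* catalog against an *arbitrary* learner.

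We make two contributions.

First, we show that comparisons suffice for robust linear optimization over any set (Theorem 4). A deterministic algorithm makes $\tilde O(d)$ comparisons between actual items, however many items there are. If the $i$-th answer gives up utility $\ell_i$, the returned item is suboptimal by at most $\epsilon+\tilde O(\|\ell\|_2)$. The algorithm needs no bound on $\ell$. When every $\ell_i\le\zeta$, both the number of queries and the error $\tilde O(\zeta\sqrt d)$ match, up to logarithms, what is possible with *numerical* ratings of accuracy $\zeta$.

Second, we determine the minimax regret over arbitrary catalogs, up to logarithms, in all of $c$, $\gamma$, $d$ and $T$ (Theorems 5 and 6). At $\gamma=0$ its main term is $(cdT)^{2/3}$. The exponent $2/(3-2\gamma)$ is less than one, so no-regret recommendation is always possible. It exceeds $\frac12+\gamma$, so the rate of RAES cannot hold without assumptions on the catalog.

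## 2 Related Work

**Learning from learners.** The closest work is Yao et al. (2022). Dueling bandits (Yue and Joachims, 2009) use the same feedback with stochastic preferences. The corruption-robust version of Di et al. (2024) still assumes an underlying link function. Modeling an agent only through her regret is familiar from auctions (Braverman et al., 2018).

**Optimization from exact comparisons.** Nanongkai et al. (2012) find an $\epsilon$-optimal item with $O(d\log(d/\epsilon))$ comparisons that may use fabricated items. They also show that $\Omega(d\log(1/\epsilon))$ are needed. Kane et al. (2017) introduced inference from consecutive differences in a sorted sample, an idea we use, and asked for noise-tolerant versions. Building on it, Zhang et al. (2023) use $O(d\log^2(d/\epsilon)\log|\mathcal A|)$ comparisons of actual items from a catalog $\mathcal A$. Cohen-Addad et al. (2025) use $\tilde O(d^2)$ for subsets of $\{0,1\}^d$. Both bounds are quadratic in $d$ on exponentially large catalogs.

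**Unreliable answers.** Zhang et al. (2023) let the user declare near-ties, but their bound then grows with the number of nearly tied items, which can be $|\mathcal A|$. Hopkins et al. (2020) treat random noise in classification. Ajtai et al. (2016) study adversarially imprecise comparisons of items without features. For numerical values within $\zeta$ of a linear function, $\tilde O(d)$ queries give error $O(\zeta\sqrt d)$, while guaranteeing error $\delta>\zeta$ can require $\exp(\Omega(d\zeta^2/\delta^2))$ queries (Du et al., 2020; Lattimore et al., 2020). Theorem 4 is the ordinal counterpart of that upper bound.

## 3 The Problem of System-User Learning on an Arbitrary Catalog

The catalog $\mathcal A$ is a finite subset of the unit ball of $\mathbb R^d$. A compact catalog can be replaced by a $1/T$-net, which adds at most $2$ to the regret. Item $a$ has utility $u(a)=\theta_*^\top a$, where $\theta_*$ is unknown and $\|\theta_*\|_2\le1$. An unused coordinate makes the norm exactly one if desired. The *gap* of $a$ is $\Delta(a)=\max_{b\in\mathcal A}u(b)-u(a)\in[0,2]$.

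In each round $t\le T$:

1. The system offers a pair $(a_{0,t},a_{1,t})\in\mathcal A^2$, possibly the same item twice.
2. The user consumes one of them, $a_t$, and privately learns from it.
3. The system sees only $a_t$.

The system's regret is
$$R_T=\sum_{t=1}^T\big(\Delta(a_{0,t})+\Delta(a_{1,t})\big).$$
When $a$ is chosen over $b$, we say that $a$ *beats* $b$. The *loss* of this answer is $\max\{0,u(b)-u(a)\}$. We write $\mathrm{loss}_t$ for the user's loss in round $t$. Tildes hide factors polylogarithmic in $d$, $T$ and $1/\epsilon$.

### 3.1 Two Models of a Learning User

Fix $c\ge0$ and $\gamma\in[0,\frac12)$. Let $V_t=V_0+\sum_{s<t}a_sa_s^\top$ for some positive definite $V_0$.

**Definition 1 (Yao et al., 2022).** A user is *$(c,\gamma)$-rational* if she obeys two rules.

- *Estimation.* She holds estimates $\theta_t$ such that, with probability at least $1-1/T$, we have $\|\theta_*-\theta_t\|_{V_t}\le ct^\gamma$ for all $t\le T$.
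- *Decision.* She picks an item maximizing the index $\theta_t^\top a_{i,t}+\beta_t^{(i)}\|a_{i,t}\|_{V_t^{-1}}$. The coefficients $\beta_t^{(i)}\in[-ct^\gamma,ct^\gamma]$ and the tie-breaking are arbitrary.

We have absorbed the confidence factor of the original definition into $c$. We read "arbitrary" as allowing dependence on the history and on the offered pair.

**Definition 2.** A user is *$(c,\gamma)$-no-regret* if $\mathbb E\sum_{s\le t}\mathrm{loss}_s\le ct^{1/2+\gamma}$ for all $t\le T$, against every system.

The second model says nothing about how she learns. Neither class contains the other. A pessimistic rational user may reject a better item forever, whereas a no-regret user may occasionally blunder on familiar items.

## 4 Optimal System Learning on Any Catalog

We do not estimate $\theta_*$. Instead we keep a ranking of the whole catalog and improve it in passes. Each pass sorts only $\tilde O(d)$ items and lets every other item borrow the position of one of them.

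### 4.1 Preliminaries on Chains and Rankings

Fix $\epsilon\in(0,1]$ and set
$$L=\lceil\log_2(4/\epsilon)\rceil,\qquad m=2400\,dL,\qquad H=\lceil\log_2m\rceil,\qquad Q=LmH^2.$$
Thus $Q=\tilde O(d)$. We have not optimized the constants.

A *chain* is a list of items $y_1,\dots,y_q$, written from top to bottom. Its *links* are its adjacent pairs, and its matrix is
$$M=\epsilon^2I+\sum_{i<q}(y_i-y_{i+1})(y_i-y_{i+1})^\top.$$
For any items $a$ and $y$, Cauchy–Schwarz gives
$$|\Delta(a)-\Delta(y)|\le\|\theta_*\|_M\,\|a-y\|_{M^{-1}}.\tag{1}$$

A ranking of $\mathcal A$ is *$\sigma$-accurate* if $\Delta(b)\le2\Delta(a)+\sigma$ whenever $b$ precedes $a$. Every ranking is $2$-accurate. The first item of a $\sigma$-accurate ranking has gap at most $\sigma$.

### 4.2 Warm-up: Ranking with a Perfect User

> **Algorithm 1: ProxySort**
>
> Start from any ranking of $\mathcal A$. Perform the following pass $L$ times.
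>
> 1. Start a new chain containing only the first item, which is its own proxy.
> 2. Visit the other items in ranking order. For item $a$, let $M$ be the matrix of the current chain.
>    - If some chain item $y$ has $\|a-y\|_{M^{-1}}\le\frac1{12}$, set the proxy $p(a)=y$.
>    - Otherwise insert $a$ into the chain using comparisons, and set $p(a)=a$.
> 3. Re-rank $\mathcal A$ by the positions of the proxies in the final chain, breaking ties arbitrarily.
>
> Output the final ranking and its first item $\hat a$.

An insertion can destroy a link, so $M$ does not grow monotonically. The chain nevertheless stays short, because we can apply a determinant argument to the links that survive.

**Lemma 1.** Wherever the new items are inserted, the chain never has more than $m$ items.

**Technical Highlight I: Visiting the best items first.** Suppose that all answers are correct, so the chain is sorted. The utility differences across its links are nonnegative and sum to its utility range $W$. Hence $\|\theta_*\|_M\le\epsilon+W$, whatever its length.

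If the current ranking is $\sigma$-accurate, then $W\le2\Delta(a)+\sigma$ when $a$ is visited. By (1), the proxy of $a$ has the same gap as $a$, up to a small fraction of $\Delta(a)+\sigma+\epsilon$. The factor $2$ in the definition of accuracy absorbs the part proportional to $\Delta(a)$. The additive part shrinks geometrically from pass to pass, until it reaches order $\epsilon$. No item is ever eliminated, so the algorithm needs no estimate of any gap.

### 4.3 Robust Learning from an Arbitrary User

With wrong answers, ordinary binary insertion is not enough. Small errors on successive links can add up to a large climb in utility down the chain. The chain can then contain many large drops, which inflate $\|\theta_*\|_M$.

**Technical Highlight II: Insertion without drift.** We insert items so that any two of them are joined by a short path of direct comparisons. The binary decomposition below is in the style of Bentley and Saxe (1980). Number the chain items of the current pass $z_0,z_1,\dots$ in order of *arrival*, and let $Y_\tau=\{z_0,\dots,z_{\tau-1}\}$.

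> **Algorithm 2: Inserting $z_t$**
>
> 1. Write $t=2^{b_1}+\dots+2^{b_s}$ with $b_1>\dots>b_s$. Let $\tau_j=2^{b_1}+\dots+2^{b_j}$.
> 2. Place an upper marker above the chain and a lower marker below it.
> 3. For $j=1,\dots,s$, while some item of $Y_{\tau_j}$ lies strictly between the markers:
>    - Compare $z_t$ with the median such item $y$, in chain order.
>    - Move the upper marker to $y$ if $y$ wins. Otherwise move the lower marker to $y$.
> 4. Insert $z_t$ between the markers.

An insertion consists of at most $H$ binary searches, so it uses at most $H^2$ comparisons. From now on ProxySort uses Algorithm 2.

**Lemma 2.** Suppose $x$ is above $x'$ in the chain. Then there are chain items $x=x_0,x_1,\dots,x_h=x'$ with $h\le2H$ such that each $x_i$ is above $x_{i+1}$ and beat it in this pass.

Let $\ell_1,\ell_2,\dots$ be the losses of all answers given to ProxySort, and let $\mathcal E=(\sum_i\ell_i^2)^{1/2}$.

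**Lemma 3.** If the utilities of the current chain lie in an interval of length $W$, then $\|\theta_*\|_M\le\epsilon+2W+3H\mathcal E$.

These lemmas give our main tool.

**Theorem 4.** For every catalog and every sequence of answers, ProxySort makes at most $Q$ comparisons and returns an $(\epsilon+6H\mathcal E)$-accurate ranking. In particular,
$$\Delta(\hat a)\le\epsilon+6H\Big(\sum_i\ell_i^2\Big)^{1/2}.$$

The proofs are in Appendices A and B. Recomputing $M^{-1/2}$ and the transformed chain after each insertion gives an implementation with $\tilde O(|\mathcal A|d^2+d^4)$ arithmetic operations.

Because the bound holds for every sequence of answers, it covers several noise models.

- **Imprecision or misspecification.** If every loss is at most $\zeta$, the gap is $\epsilon+\tilde O(\zeta\sqrt d)$. Two numerical ratings simulate a comparison. So the lower bound of Lattimore et al. (2020) shows that, with polynomially many queries, the factor $\sqrt d$ is necessary up to logarithms.
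- **Corruption.** If the losses sum to $C$, the gap is at most $\epsilon+6HC$.
- **Random answers with no link function.** Suppose each answer is correct with conditional probability at least $\frac12+\kappa g$, where $g=|u(a)-u(b)|$ and $0<\kappa\le1$. By Azuma–Hoeffding, the majority of $r$ answers has expected squared loss at most $g^2e^{-2r\kappa^2g^2}\le1/(r\kappa^2)$. So $\tilde O(d^2/(\kappa\epsilon)^2)$ answers give expected gap $2\epsilon$.

The theorem also extends beyond linear utilities. Let $u$ belong to any class $\mathcal F$ of $[-1,1]$-valued functions. Accept $y$ as a proxy for $a$ when
$$144\,(f(a)-f(y))^2\le\epsilon^2+\sum_{\text{links }(x,x')}(f(x)-f(x'))^2\quad\text{for all }f\in\mathcal F.$$
Let $D$ be the greatest length of a sequence of pairs in which each pair fails this test, with its predecessors as the links. This is a variant of the eluder dimension (Russo and Van Roy, 2013). The surviving links selected in Appendix A form such a sequence, and the test with $f=u$ replaces (1). So Theorem 4 holds with $m=2D+2$.

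We now return to the learning user.

> **Algorithm 3: The system, with block length $r$**
>
> 1. Run ProxySort with $\epsilon=1/T$. Answer each comparison $(a,b)$ as follows.
>    - Offer $(a,a)$ for $r$ rounds and then $(b,b)$ for $r$ rounds.
>    - Offer $(a,b)$ for $r$ rounds, and report an item chosen at least half of the time.
> 2. Offer $(\hat a,\hat a)$ in all remaining rounds.

The first two blocks make a rational user familiar with both items. The third makes a wrong answer costly for a no-regret user.

**Theorem 5.** Let $n_*=(cHQT)^{2/(3-2\gamma)}$ and $r=\max\{1,\lceil n_*/(3Q)\rceil\}$. On every catalog, against every $(c,\gamma)$-rational or $(c,\gamma)$-no-regret user,
$$\mathbb ER_T\le88\,n_*+12Q+6=\tilde O\Big(d+(cdT)^{2/(3-2\gamma)}\Big).$$

The system need not know $V_0$ or which class the user belongs to. It uses $c$ and $\gamma$ only to choose $r$.

### 4.4 A Matching Regret Lower Bound

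**Theorem 6.** There is an absolute constant $C_0$ with the following property. Fix $d\ge2$, $T\ge2$, $c\ge0$, $\gamma\in[0,\frac12)$ and either of the two user classes. For every randomized system there are a catalog, a vector $\theta_*$ and a user in that class such that
$$\mathbb ER_T\ge\frac1{C_0\log T}\min\Big\{T,\ d+(cdT)^{2/(3-2\gamma)}\Big\}.$$

Since $R_T\le4T$ always holds, Theorems 5 and 6 determine the minimax regret up to logarithms.

Two items already explain the exponent. Take orthonormal items $e_0,e_1$, let $V_0=I$, and set all $\beta_t^{(i)}=0$. Fix $n\le T/2$ and put $\rho=\min\{1,cn^{\gamma-1/2}\}$. Consider two users.

- The first has $\theta_*=e_0$ and knows it.
- The second has $\theta_*=\rho e_1$. Her estimate is $0$, with ties going to $e_0$, until she has consumed $e_1$ a total of $n$ times. Afterwards her estimate is $\theta_*$.

The second user is rational, because $\rho\sqrt{\min\{t,n\}}\le ct^\gamma$. The two behave identically until $e_1$ has been consumed $n$ times. The system therefore pays $\Omega(n)$ against the first or $\Omega(T\rho)$ against the second. Balancing these gives the exponent $2/(3-2\gamma)$. The obstacle is that comparisons do not reveal how much exploration costs.

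The dependence on $d$ is harder for rational users, since the system can force great precision in any few directions. In Appendix C the user answers correctly within a small, adaptively growing subspace and hides the rest of her taste. This is the only place where we use coefficients $\beta_t^{(i)}$ that depend on the offered pair.

## 5 Conclusion

A system can learn from a learning user with no geometric assumption on the catalog and no assumption on the user beyond her regret. We determined the optimal rate for doing so. The underlying fact is that $\tilde O(d)$ comparisons of actual items are as robust as numerical ratings, up to logarithms.

Two limitations remain. The regret bounds differ by polylogarithmic factors, and the running time is linear in the number of items. The rate is also a worst case over catalogs. Dense curved catalogs permit a better dependence on $T$, as RAES shows.

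## References

- Abbasi-Yadkori, Pál, Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS 2011.
- Ajtai, Feldman, Hassidim, Nelson. Sorting and selection with imprecise comparisons. ACM Trans. Algorithms, 2016.
- Bentley, Saxe. Decomposable searching problems I. J. Algorithms, 1980.
- Braverman, Mao, Schneider, Weinberg. Selling to a no-regret buyer. EC 2018.
- Cohen-Addad et al. Combinatorial optimization using comparison oracles. arXiv:2511.15142, 2025.
- Di, He, Gu. Nearly optimal algorithms for contextual dueling bandits from adversarial feedback. arXiv:2404.10776, 2024.
- Du, Kakade, Wang, Yang. Is a good representation sufficient for sample efficient reinforcement learning? ICLR 2020.
- Hopkins, Kane, Lovett, Mahajan. Noise-tolerant, reliable active classification with comparison queries. COLT 2020.
- Kane, Lovett, Moran, Zhang. Active classification with comparison queries. FOCS 2017.
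- Lattimore, Szepesvári, Weisz. Learning with good feature representations in bandits and in RL with a generative model. ICML 2020.
- Nanongkai, Lall, Das Sarma, Makino. Interactive regret minimization. SIGMOD 2012.
- Russo, Van Roy. Eluder dimension and the sample complexity of optimistic exploration. NeurIPS 2013.
- Yao, Li, Nekipelov, Wang, Xu. Learning from a learning user for optimal recommendations. arXiv:2202.01879, 2022.
- Yue, Joachims. Interactively optimizing information retrieval systems as a dueling bandits problem. ICML 2009.
- Zhang, Tatti, Gionis. Finding favourite tuples on data streams with provably few comparisons. KDD 2023.

## Appendix A. Omitted Proofs in Section 4.2

**Proof of Lemma 1.** Consider the chain at any moment, and let it have $q$ items. Each of its links was created when its younger endpoint was inserted, and has been a link ever since. An insertion creates at most two links. We can therefore select $k\ge(q-1)/2$ current links with distinct creation times. Let $w_1,\dots,w_k$ be their difference vectors in order of creation, and put
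$$G_i=\epsilon^2I+\sum_{j\le i}w_jw_j^\top.$$

Just before link $i$ was created, links $1,\dots,i-1$ were present, so $M\succeq G_{i-1}$. The inserted item failed the proxy test against every chain item, including its future neighbors. Hence
$$\|w_i\|_{G_{i-1}^{-1}}\ge\|w_i\|_{M^{-1}}>\tfrac1{12}.$$

We finish with the elliptical potential argument (Abbasi-Yadkori et al., 2011). We have $\det G_i=(1+\|w_i\|^2_{G_{i-1}^{-1}})\det G_{i-1}$ and $\operatorname{tr}G_k\le d\epsilon^2+4k$. Therefore
$$\Big(1+\frac1{144}\Big)^k\le\frac{\det G_k}{\det G_0}\le\Big(1+\frac{4k}{d\epsilon^2}\Big)^d.$$
With $s=k/d$, this gives
$$\frac s{145}\le\ln\frac4{\epsilon^2}+\ln(1+s)\le\ln\frac4{\epsilon^2}+\ln290+\frac s{290}.$$
So $s\le290\ln(1160/\epsilon^2)\le1160L$, and $q\le2k+1\le m$. ∎

## Appendix B. Omitted Proofs in Section 4.3

**Proof of Lemma 2.** At the end of stage $j$ of Algorithm 2, the markers are at the nearest items of $Y_{\tau_j}$ above and below $z_t$, when these exist. The upper one beat $z_t$, and $z_t$ beat the lower one. Later insertions do not change the relative order of these items.

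Let $z_r$ be the earliest arrival in the stretch from $x$ to $x'$, endpoints included. It suffices to join $z_r$ to any other item $z_t$ of the stretch by at most $H$ steps of the required kind. We then concatenate the paths for $x$ and $x'$.

We have $r<t<2^H$. Let $b$ be the highest binary digit at which $r$ and $t$ differ. Let $\tau$ be $t$ with its digits below $b$ set to zero. Then $\tau$ is one of the numbers $\tau_j$ used in inserting $z_t$, and
$$\tau-2^b\le r<\tau.$$
Let $z_{t'}$ be the nearest item of $Y_\tau$ to $z_t$ on the side of $z_r$. It was compared with $z_t$, and the upper of the two won. Since $z_r\in Y_\tau$, the item $z_{t'}$ equals $z_r$ or lies between $z_r$ and $z_t$. By the choice of $r$, we get $r\le t'<\tau$.

So $t'$ and $r$ agree in digit $b$ and all higher digits. Repeating the argument with $t'$ in place of $t$ reaches $z_r$ within $H$ steps. ∎

**Proof of Lemma 3.** Write $v_i=u(y_i)$. By Lemma 2, each $y_i$ beat $y_{i+1}$ directly. So the negative differences $v_i-v_{i+1}$ have Euclidean norm at most $\mathcal E$.

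Call the positive differences *drops*. For drops at any positions $i_1<\dots<i_k$,
$$\sum_{s=1}^k(v_{i_s}-v_{i_s+1})=(v_{i_1}-v_{i_k+1})+\sum_{s=1}^{k-1}(v_{i_{s+1}}-v_{i_s+1}).$$
The first term on the right is at most $W$. Each term of the last sum is at most the total loss along the path of Lemma 2 from $y_{i_s+1}$ down to $y_{i_{s+1}}$. These paths lie in disjoint stretches of the chain. Together they use at most $2Hk$ comparisons, all distinct. By Cauchy–Schwarz, the right side is at most $W+\sqrt{2Hk}\,\mathcal E$.

Applying this to the $k$ largest drops shows that the $k$-th largest is at most $W/k+\mathcal E\sqrt{2H/k}$. Since $\sum_{k<2^H}1/k\le H$, the drops have Euclidean norm at most $\frac\pi{\sqrt6}W+\sqrt2H\mathcal E$. Finally,
$$\|\theta_*\|_M\le\epsilon+\Big(\sum_i(v_i-v_{i+1})^2\Big)^{1/2}\le\epsilon+2W+3H\mathcal E.\qquad∎$$

**Proof of Theorem 4.** There are $L$ passes, each with at most $m$ insertions of at most $H^2$ comparisons. This gives the bound $Q$.

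Suppose a pass starts from a $\sigma$-accurate ranking. When $a$ is visited, every chain item precedes it, and so has gap in $[0,2\Delta(a)+\sigma]$. Lemma 3 and (1) give
$$|\Delta(p(a))-\Delta(a)|\le\frac{\Delta(a)}3+\eta,\qquad\text{where }\eta=\frac{2\sigma+\epsilon+3H\mathcal E}{12}.\tag{2}$$
This also holds trivially when $p(a)=a$.

Let $b$ precede $a$ in the new ranking. Then $p(b)$ equals $p(a)$ or lies above it. Lemma 2 and Cauchy–Schwarz give $\Delta(p(b))\le\Delta(p(a))+\sqrt{2H}\,\mathcal E$. Together with (2),
$$\tfrac23\Delta(b)\le\tfrac43\Delta(a)+2\eta+\sqrt{2H}\,\mathcal E.$$
Multiplying by $\frac32$ and using $\frac34+\frac32\sqrt2<3$, we obtain
$$\Delta(b)\le2\Delta(a)+\frac\sigma2+\frac\epsilon4+3H\mathcal E.$$
So a pass replaces $\sigma$ by $\sigma/2+\epsilon/4+3H\mathcal E$. Starting from $\sigma=2$, after $L$ passes we have
$$\sigma\le2^{1-L}+\epsilon/2+6H\mathcal E\le\epsilon+6H\mathcal E.\qquad∎$$

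**Proof of Theorem 5.** Let $n=3Qr$, so that $n_*\le n\le n_*+3Q$. Step 1 lasts at most $n$ rounds and costs at most $4n$. If $n\ge T$ we are done, so assume $n<T$.

*Rational user.* Suppose the estimation rule holds in all rounds. While $(a,b)$ is offered, $V_t\succeq raa^\top$, so $\|a\|_{V_t^{-1}}\le r^{-1/2}$. The same holds for $b$. Each index is then within $2cn^\gamma/\sqrt r$ of the true utility. Every reported answer therefore has loss at most $4cn^\gamma/\sqrt r$, and
$$\mathcal E\le4cn^\gamma\sqrt{Q/r}\le7cQn^{\gamma-1/2}.$$
Failure of the estimation rule adds at most $2/T$ to $\mathbb E\Delta(\hat a)$.

*No-regret user.* A reported answer with loss $\ell_i$ was given at least $r/2$ times. Hence
$$\mathbb E\,\mathcal E\le\mathbb E\sum_i\ell_i\le\frac2r\,\mathbb E\sum_{t\le n}\mathrm{loss}_t\le6cQn^{\gamma-1/2}.$$

In both cases Theorem 4 gives $\mathbb E\Delta(\hat a)\le3/T+42cHQn^{\gamma-1/2}$. Since $n\ge n_*$, we have $cHQTn^{\gamma-1/2}\le n_*$. Therefore
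$$\mathbb ER_T\le4n+2T\,\mathbb E\Delta(\hat a)\le88n_*+12Q+6.\qquad∎$$

## Appendix C. Omitted Proofs in Section 4.4

We prove Theorem 6. Whenever we compare two runs, the system uses the same random seed in both.

### C.1 The additive term

Let $\mathcal A=\{e_1,\dots,e_d\}$ and $\theta_*=e_J$, with $J$ uniform. The user knows $\theta_*$, chooses correctly, and breaks ties toward the lower index. She belongs to both classes.

Until $e_J$ is offered, the run agrees with the run against a user who always picks the lower index. That run offers at most $d/2$ items in its first $t_0=\min\{T,\lfloor d/4\rfloor\}$ rounds. So with probability at least $\frac12$ the regret is at least $2t_0$. The first round alone also has expected regret $2(1-1/d)\ge1$. Hence, for some value of $J$,
$$\mathbb ER_T\ge\min\{T,d\}/8.$$

Let $\Gamma=(cdT)^{2/(3-2\gamma)}$. It remains to prove a bound of order $\min\{T,\Gamma\}/\log T$, and we may assume $\Gamma\ge1$. Set
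$$k=d-1,\qquad\Lambda=1+\lceil\log_2T\rceil,\qquad n=\lfloor\min\{\Gamma,T/2\}\rfloor,\qquad\rho=\min\Big\{\frac1{16},\ \frac{ck\,n^{\gamma-1/2}}{3000\Lambda}\Big\}.$$
Then $n\ge\min\{T,\Gamma\}/4$. Since $n\le\Gamma$, we have $cdTn^{\gamma-1/2}\ge n$, and so $T\rho\ge n/(6000\Lambda)$. It therefore suffices to prove, for each class, that some instance has
$$\mathbb ER_T=\Omega(\min\{n,T\rho\}).\tag{3}$$

### C.2 No-regret users

Let $\mathcal A=\{e_0,\dots,e_k\}$. The *reference user* always picks the lower index. Let $B$ be the event that, against her, the system offers a pair other than $(e_0,e_0)$ at least $n$ times.

If $\Pr(B)\ge\frac12$, take $\theta_*=e_0$. The reference user then has zero loss, and $\mathbb ER_T\ge n/2$.

Otherwise take $\theta_*=\rho e_J$, with $J$ uniform on $\{1,\dots,k\}$. The user copies the reference user unless this would push her cumulative loss above $ct^{1/2+\gamma}$. In that case she picks the better item. She is $(c,\gamma)$-no-regret by construction.

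Fix a reference run outside $B$. Let $N_i(t)$ count the rounds up to $\min\{t,T\}$ in which $e_i$ is offered. Then $\sum_{i\ge1}N_i(t)\le2\min\{t,n\}$. For each $j=0,\dots,\Lambda-1$, at most $k/(2\Lambda)$ indices $i\ge1$ have
$$N_i(2^j)>4\Lambda\min\{2^j,n\}/k.$$
So at least half of the indices satisfy $N_i(t)\le8\Lambda\min\{t,n\}/k$ for all $t\le T$. For such an index,
$$\rho N_i(t)\le cn^{\gamma-1/2}\min\{t,n\}\le ct^{1/2+\gamma}.$$
If $J$ is one of these indices, the user never departs from the reference run. The system then offers $(e_0,e_0)$ at least $T/2$ times, at cost $2\rho$ each. Thus $\mathbb ER_T\ge T\rho/4$ for some value of $J$, which proves (3).

### C.3 Rational users

Write vectors of $\mathbb R^d$ as $a=(a^0,\bar a)$ with $\bar a\in\mathbb R^k$. The catalog consists of $e_0=(1,0)$ and the *cube items* $(0,x)$ with $x\in\{\pm k^{-1/2}\}^k$. Let $V_0=I/k$, draw $\xi\sim N(0,I_k/k)$, and set
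$$\theta_*=(b,\rho\xi),\qquad b\in\{\tfrac12,\ \tfrac\rho{64}\}.$$

**The reference user.** Let $s_t$ be one plus the number of cube items consumed before round $t$. Let $\bar V_t$ be the lower right $k\times k$ block of $V_t$, so that $\operatorname{tr}\bar V_t=s_t\le t$. Put $\mu=10^6\Lambda/k$.

The reference user maintains a subspace of $\mathbb R^k$, initially $\{0\}$. At the start of round $t$, as long as some unit vector $w$ orthogonal to it has $w^\top\bar V_tw>\mu s_t$, she adds one such vector, chosen by a fixed rule. Let $U_t$ be the resulting subspace. Let $P_t$ be the projection onto it, and $P_t^\perp=I-P_t$.

She picks $e_0$ whenever it is offered. Otherwise she picks the item with the larger $\langle P_t\xi,\bar a\rangle$, breaking ties by a fixed rule. This run does not depend on $b$.

**The subspace stays small.** Consider the vectors added while $2^j\le s_t<2^{j+1}$, and let $t'$ be the last such round. They are orthonormal, and each has $w^\top\bar V_{t'}w>\mu2^j$. Since $\operatorname{tr}\bar V_{t'}<2^{j+1}$, there are at most $2/\mu$ of them. There are at most $\Lambda$ values of $j$, so
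$$\dim U_T\le2k/10^6.$$

For a cube item $a$ with $P_t^\perp\bar a\ne0$, put $w=P_t^\perp\bar a/\|P_t^\perp\bar a\|$. The stopping rule gives $w^\top\bar V_tw\le\mu s_t$. By Cauchy–Schwarz,
$$\|P_t^\perp\bar a\|=\langle(0,w),a\rangle\le\sqrt{\mu s_t}\,\|a\|_{V_t^{-1}}.\tag{4}$$
The resulting bound is trivial when $P_t^\perp\bar a=0$.

**A good event.** The reference run reads $\xi$ along one new orthogonal direction at a time. Each direction is determined by the system's seed and the earlier readings. By induction, given the seed and all readings through round $t$, the vector $P_t^\perp\xi$ has law $N(0,P_t^\perp/k)$. The pair offered in round $t$ is determined by the same information.

Let $\mathcal G$ be the event that the following four statements hold.

1. Every cube item $a$ offered in any round $t$ satisfies $|\langle P_t^\perp\xi,\bar a\rangle|\le\sqrt{8\Lambda/k}\,\|P_t^\perp\bar a\|$. By a Gaussian tail bound and a union bound, this fails with probability at most $4Te^{-4\Lambda}<0.01$.
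2. $\|P_T\xi\|\le1/64$. Each reading has conditional second moment $1/k$, so $\mathbb E\|P_T\xi\|^2\le2/10^6$. By Markov's inequality, this fails with probability below $0.01$.
3. $\|\xi\|\le4$. This fails with probability at most $1/16$.
4. Some cube item has $\langle\xi,\bar a\rangle\ge1/32$. The maximum is $\frac1k\sum_i|g_i|$, where $g=\sqrt k\,\xi$ is standard Gaussian. Failure requires at least half of the $|g_i|$ to be below $1/16$. By Markov's inequality, this has probability at most $2\Pr(|g_1|<1/16)<0.1$.

Thus $\Pr(\mathcal G)\ge\frac34$. On $\mathcal G$ we also have $\|\theta_*\|\le1$.

**The real user.** Her estimate is $\theta_t=\theta_*$. She follows the reference rule whenever some admissible coefficients $\beta_t^{(i)}$ make its choice an index maximizer. Otherwise she uses $\beta_t^{(i)}=0$. She is $(c,\gamma)$-rational by construction.

We claim that on $\mathcal G$ she follows the reference run in every round with $s_t\le n$. Assume the two runs agree before round $t$. By statement 1 and (4), an offered cube item satisfies
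$$|u(a)-\rho\langle P_t\xi,\bar a\rangle|\le\rho\sqrt{\frac{8\Lambda\mu s_t}k}\,\|a\|_{V_t^{-1}}\le cn^{\gamma-1/2}\sqrt{s_t}\,\|a\|_{V_t^{-1}}\le ct^\gamma\|a\|_{V_t^{-1}}.$$
The second inequality uses $\sqrt{8\cdot10^6}<3000$, and the third uses $s_t\le\min\{t,n\}$.

So admissible coefficients give each offered cube item the index $\rho\langle P_t\xi,\bar a\rangle$. By statement 2 this is at most $\rho/64\le b$. A zero coefficient gives $e_0$ the index $b$. The reference choice is therefore an index maximizer, which proves the claim.

**The regret.** Let $B$ be the event that the reference run consumes at least $n$ cube items. One of $\mathcal G\cap B$ and $\mathcal G\setminus B$ has probability at least $\frac38$.

- In the first case take $b=\frac12$. On $\mathcal G\cap B$, cube items have utility at most $4\rho\le\frac14$, and at least $n$ are consumed. So $R_T\ge n/4$.
- In the second case take $b=\rho/64$. On $\mathcal G\setminus B$, statement 4 gives $\Delta(e_0)\ge\rho/64$, and $e_0$ is consumed at least $T/2$ times. So $R_T\ge T\rho/128$.

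Averaging over $\xi$ yields a fixed $\xi$ with $\|\xi\|\le4$ for which
$$\mathbb ER_T\ge\tfrac38\min\{n/4,\ T\rho/128\}.$$
This proves (3) and completes the proof of Theorem 6. ∎
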